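# The price of trimming under variation regularization: sharp rates, and why less noise can hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

Okuno and Yagishita combine the trimmed loss with higher-order variation regularization (HOVR) and prove that the resulting estimator has a high functional breakdown point. We determine how much accuracy can accompany this guarantee. We consider a quadratic penalty of order $k>J/2$, a regular grid of $n$ points in dimension $J$, Gaussian noise of level $\sigma\le1$, and a fixed trimming fraction. The estimator is a global minimizer in the limit of unbounded network width, and the target has variation at most one.

With $s=k/J$, we find the worst-case squared error of the best-tuned estimator on clean data, up to constant factors. It attains the minimax rate exactly when $\sigma^2\gtrsim n^{1/2-s}$. As the noise decreases further, the error reaches a floor of order $n^{-4s^2/(2s+1)}$ and then increases, to order one when $\sigma\le n^{-s}$. Below the threshold, a single smooth target defeats all regularization parameters simultaneously. In that range we also find the sharp rate when a small fraction of the responses are outliers.

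## 1 Introduction

The trimmed loss (Rousseeuw, 1984) limits the influence of outliers by retaining only the $h$ smallest of $n$ squared residuals. A flexible model can defeat this protection by passing through the outliers. Okuno and Yagishita (2023) therefore add a penalty on the derivatives of the prediction function. Their Theorem 3 shows that the variation of a global minimizer stays bounded when any $n-h$ observations are replaced.

Bounded variation does not imply accurate prediction, so a natural improvement of that theorem would be a guarantee of optimal accuracy. There is reason to expect one. Without trimming, the quadratic penalty gives a smoothing spline, which is rate optimal at every noise level. In Gaussian linear regression, trimming a fixed fraction costs only a constant factor in efficiency.

This study shows that the two components together can cost a power of $n$. A tall, narrow feature of the target is expensive for the penalty. The estimator can erase it, discard the observations that reveal it, and retain other observations instead. The cost of this exchange is governed by the noise variance, however tall the feature is. Lower noise therefore makes erasure cheaper. Preventing it requires a weaker penalty, which in turn makes the estimator fit the noise.

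We quantify this conflict by matching upper and lower bounds. Table 1 gives the result for the quadratic penalty with $k=J=2$, a configuration used in the synthetic experiments of Okuno and Yagishita.

| Noise level | Minimax rate | Best-tuned trimmed loss + HOVR |
|---|---|---|
| $n^{-1/4}\le\sigma\le1$ | $(\sigma^2/n)^{2/3}$ | $(\sigma^2/n)^{2/3}$ |
| $n^{-2/3}\le\sigma\le n^{-1/4}$ | $(\sigma^2/n)^{2/3}$ | $(\sigma/n)^{4/5}$ |
| $n^{-1}\le\sigma\le n^{-2/3}$ | $(\sigma^2/n)^{2/3}$ | $(n\sigma)^{-4}$ |
| $\sigma\le n^{-1}$ | $n^{-2}$ | $1$ |

*Table 1: Worst-case squared error on clean data, in the setting of Section 2.1.*

### 1.1 Related works

**Works related to variation regularization.** Rates for multivariate smoothing splines are given by Utreras (1988), and minimax rates with explicit dependence on the noise level by DeVore et al. (2025). Cox (1983) and Kalogridis (2020) analyze robust smoothing splines with convex losses. Nonparametric regression with adversarial outliers is studied by Zhao and Wan (2023), Moradi et al. (2025), and Li and Neykov (2026). These works concern other estimators. The loss of rate found here occurs without any contamination.

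**Works related to trimming.** The breakdown argument of Okuno and Yagishita extends that of Alfons et al. (2013). Mateos and Giannakis (2012) formulated trimmed regression with a Hilbert-space penalty and developed a convex relaxation. We know of no earlier sharp rate for the unrelaxed estimator. Its failure at $\sigma=0$ is an instance of the classical exact-fit property (Rousseeuw and Leroy, 1987). Our contribution is the full transition from this endpoint to the minimax regime.

Our proofs use standard empirical process tools (van der Vaart and Wellner, 1996), the hole-filling device of Widman (1971), and a representation of trimmed sums familiar from Rockafellar and Uryasev (2000).

## 2 Accuracy of the Regularized Trimmed Loss

Section 2.1 fixes the setting. Sections 2.2 and 2.3 give the upper and lower bounds, which Section 2.4 combines into sharp rates.

### 2.1 Setting

Divide $\Omega=[0,1]^J$ into $n=N^J$ congruent cubes, called cells, with centers $x_1,\dots,x_n$. The clean responses are
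$$
y_i=f_*(x_i)+\sigma\varepsilon_i,\qquad 0<\sigma\le1,
$$
where the $\varepsilon_i$ are independent standard normal variables. We use the quadratic higher-order variation
$$
C(f)=\sum_{\boldsymbol i}w_{\boldsymbol i}\int_\Omega\big(\partial_{i_1}\cdots\partial_{i_k}f\big)^2\,dx,
$$
and write $\langle\cdot,\cdot\rangle$ for its bilinear form. The weights are nonnegative, and $w_{(j,\dots,j)}>0$ for every $j$. Throughout,
$$
s=k/J>1/2,\qquad f_*\in\mathcal F=\{f\in H^k(\Omega):C(f)\le1\}.
$$

Fix $\alpha\in(0,1)$ and put $h=\lfloor(1-\alpha)n\rfloor$. Identifying functions with their vectors of grid values where needed, let $\hat f_\lambda$ be any minimizer over $H^k(\Omega)$ of
$$
L_\lambda(f)=\tfrac12T_h(y-f)+\lambda C(f),\qquad T_h(r)=\frac1n\min_{|I|=h}\sum_{i\in I}r_i^2. \tag{1}
$$
A set $I$ attaining $T_h(y-\hat f_\lambda)$ is called a retained set.

This is the objective of Okuno and Yagishita with unrestricted network width. Sigmoid networks are dense in $H^k(\Omega)$ (Hornik, 1991). For large $n$, Lemma 4 shows that (1) is the minimum of finitely many continuous, coercive quadratic functionals. Minimizers therefore exist, and networks whose objective values tend to the infimum approach the set of minimizers in $H^k(\Omega)$.

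Accuracy is measured by $\|\hat f_\lambda-f_*\|_2^2$, with the norm of $L^2(\Omega)$. The classical minimax benchmark is
$$
(\sigma^2/n)^{2s/(2s+1)}+n^{-2s}. \tag{2}
$$

Fix $\delta\in(0,1)$. Positive constants $c,K$ may change between occurrences and depend only on $k,J,\alpha,\delta$ and the weights. All statements hold for $n\ge n_0$, where $n_0$ has the same dependence.

### 2.2 Upper bound

**Theorem 1.** There are constants $\nu_1,c_0,K>0$ with the following property. Let $(\nu_1/n)^{2s}\le\lambda\le1$, and let at most $m$ responses be replaced arbitrarily, where $m/n\le\min\{c_0,\lambda/\sigma^2\}$. For every $f_*\in\mathcal F$, with probability at least $1-\delta$, every minimizer satisfies
$$
\|\hat f_\lambda-f_*\|_2^2\le K\left[\lambda+\frac{\sigma^2}{n\lambda^{1/(2s)}}+\min\left\{1,\frac{\lambda}{\sigma^2}\right\}^{2s}\right]. \tag{3}
$$

The proof is in Supplement B.1. The first two terms are the usual squared bias and variance of a smoothing spline. The third accounts for erased features.

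### 2.3 Lower bound

Define
$$
V_n=\max\left\{\big(\sigma^{4s-2}n^{-2s}\big)^{1/(4s^2+1)},\ \min\{1,n^{-2s}\sigma^{-2}\}\right\}. \tag{4}
$$
The first entry increases with $\sigma$ and the second is nonincreasing. They meet at $\sigma^2=n^{-4s^2/(2s+1)}$, so $n^{-2s/(2s+1)}\le V_n\le1$.

**Theorem 2.** Let $\sigma^2\le n^{1/2-s}$. There is a smooth $f_*\in\mathcal F$, depending on $n$ and $\sigma$, such that on clean data, with probability at least $1-\delta$,
$$
\|\hat f_\lambda-f_*\|_2^2\ge cV_n^{2s}\qquad\text{for all }\lambda>0\text{ and all minimizers }\hat f_\lambda.
$$

The proof is in Supplement B.4. Since the bound is simultaneous in $\lambda$, it holds even if $\lambda$ is chosen with knowledge of $f_*$.

### 2.4 Sharp rates

Let $R_n(\sigma,m)$ be the median squared error, maximized over $f_*\in\mathcal F$ and over ways of replacing at most $m$ responses, and then minimized over data-driven choices of $\lambda>0$ and of a minimizer.

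**Corollary 1.**

(i) If $n^{1/2-s}\le\sigma^2\le1$, then $R_n(\sigma,0)\asymp(\sigma^2/n)^{2s/(2s+1)}$.

(ii) If $\sigma^2\le n^{1/2-s}$ and $0\le m\le c_0n$, then
$$
R_n(\sigma,m)\asymp(V_n+m/n)^{2s}.
$$

The proof is in Supplement B.5. Comparison with (2) shows that, on clean data, the estimator is rate optimal exactly when $\sigma^2\gtrsim n^{1/2-s}$.

With $m$ outliers, every estimator suffers an error of order at least $(m/n)^{2s}$. Part (ii) thus says that at low noise, (1) pays for about $nV_n$ outliers even when there are none.

The best clean-data rate over all noise levels is $n^{-4s^2/(2s+1)}$. When $\sigma^2$ is of smaller order than this, adding independent Gaussian noise to the responses improves the worst-case rate.

## 3 Erasure and Overfitting

Theorem 2 rests on two estimates, one against strong penalties and one against weak penalties.

Let $B$ be a cube of volume $b$ in a corner of $\Omega$, made of cells. Let $\psi$ be a fixed nonzero smooth bump, rescaled to have support inside $B$ and normalized by $C(\psi)=1$. Scaling and integration by parts give
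$$
\|\psi\|_2\asymp b^s,\qquad|\langle f,\psi\rangle|\le Kb^{-s}\|f\|_2\quad(f\in H^k). \tag{5}
$$
Define the smoothing volume
$$
v(\lambda)=\min\big\{1,\max\{\lambda^{1/(2s)},1/n\}\big\}.
$$

**Proposition 3.** There is a constant $b_0>0$ such that the following holds for clean data with $f_*=\psi$ and $b\le b_0$. With probability at least $1-\delta$, for every $\lambda>0$ and every minimizer, writing $v=v(\lambda)$:

(i) $\langle\hat f_\lambda,\psi\rangle^2\le K\sigma^2b/v^{2s}$.

(ii) If $v\le n^{-1/(4s^2+1)}$ and $b\le b_0/(nv)$, then $\int_{\Omega\setminus B}\hat f_\lambda^2\ge c\sigma^2/(nv)$.

The proof is in Supplements B.2 and B.3. By (i), a bump of volume much smaller than $v^{2s}/\sigma^2$ is not recovered. By (ii), reducing $v$ creates error elsewhere.

The exchange behind (i) needs many discarded observations with small residuals. Their existence is delicate near interpolation, where the fit might instead discard one large region. We exclude this possibility by showing that isolated observations are cheaper to interpolate than densely packed ones.

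## 4 Conclusion

For quadratic HOVR with $k>J/2$, a grid design and Gaussian noise, we determined the accuracy that accompanies the functional breakdown guarantee at a fixed trimming fraction. Minimax accuracy on clean data is available down to $\sigma^2\asymp n^{1/2-s}$, and no choice of $\lambda$ extends it further. The results concern global minimizers with unrestricted width, over the ball defined by the penalty itself. They do not cover fixed architectures, the iterates of a training algorithm, or other penalties.

# Supplementary Materials

## A Auxiliary Estimates

For $U\subset\Omega$, let $C_U$ be the variation integrated over $U$, and put
$$
D_U(e)=\frac1n\sum_{x_i\in U}\min\{e(x_i)^2,1\},\qquad D=D_\Omega.
$$
We also apply $D$ to vectors. Dyadic cubes are half-open, and a dyadic volume is a number $2^{-Jj}$ with $j\ge0$.

### A.1 Local estimates

On the unit cube, the coercive inequality of Smith (1961) gives
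$$
\|f\|_{H^k}^2\le K\{C(f)+\|f\|_2^2\}. \tag{6}
$$
The null space $\mathcal P$ of $C$ consists of polynomials of degree less than $k$ in each variable. It is invariant under translations and dilations. By (6) and Rellich's theorem, every $f$ satisfies $\|f-p\|_{H^k}^2\le KC(f)$ for some $p\in\mathcal P$. Sobolev embedding and scaling then give, on every cube $Q\subset\Omega$,
$$
\min_{p\in\mathcal P}\|f-p\|_{\infty,Q}^2\le K|Q|^{2s-1}C_Q(f). \tag{7}
$$

**Lemma 4.** For each $\eta>0$ there is $K_\eta$ with the following property. If $n|Q|\ge K_\eta$ and $|f|\le a$ at $\eta n|Q|$ or more grid points of $Q$, then
$$
\|f\|_{\infty,Q}^2\le K_\eta\{a^2+|Q|^{2s-1}C_Q(f)\}.
$$

*Proof.* Rescale $Q$ to the unit cube. The polynomials $p\in\mathcal P$ with $\|p\|_\infty=1$ form a compact set. They share a Lipschitz constant, and the measure of $\{|p|\le u\}$ tends to zero uniformly as $u\to0$.

If $|p|\le u$ at a grid point of $Q$, then $|p|\le u+K(n|Q|)^{-1/J}$ on the part of its cell inside $Q$. This part is at least a fraction $2^{-J}$ of the cell. For small $u=u_\eta$ and large $n|Q|$, there are therefore fewer than $\eta n|Q|$ such points. The polynomial in (7) consequently satisfies $u_\eta\|p\|_\infty\le a+\|f-p\|_\infty$. ∎

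Fix a large constant $\nu_0$. If $n|Q|\ge\nu_0$ and $D_Q(e)\le|Q|/5$, Markov's inequality gives $e^2\le4D_Q(e)/|Q|$ at $n|Q|/2$ or more grid points of $Q$. Hence
$$
|Q|\,\|e\|_{\infty,Q}^2\le K\{D_Q(e)+|Q|^{2s}C_Q(e)\}. \tag{8}
$$

### A.2 Trimming and noise

Let $\rho_t(a)=\min\{a^2,t\}$, and let $t(r)$ be the $h$th smallest of the $r_i^2$. Then
$$
T_h(r)=\max_{t\ge0}\frac1n\Big\{\sum_i\rho_t(r_i)-t(n-h)\Big\},
$$
and the maximum is attained at $t(r)$. It follows that
$$
T_h(r')-T_h(r)\ge\frac1n\sum_i\{\rho_{t(r)}(r_i')-\rho_{t(r)}(r_i)\}. \tag{9}
$$

There are constants $0<t_1<t_2$ and $0<d_0\le1/5$ such that, with probability tending to one, $\sum_i\varepsilon_i^2\le2n$ and every vector $a$ with $D(a)\le d_0$ satisfies
$$
t(\varepsilon-a)\in[t_1,t_2],\qquad\#\{i:(\varepsilon_i-a_i)^2\le t_2\}\ge(1-\alpha/2)n. \tag{10}
$$
To see this, choose $t_1\le1$ with $\mathbb P(\varepsilon_1^2\le4t_1)<(1-\alpha)/2$, and $t_2$ with $\mathbb P(|\varepsilon_1|>\sqrt{t_2}-1)<\alpha/4$. At most $nd_0/t_1$ entries of $a$ exceed $\sqrt{t_1}$ in absolute value. For small $d_0$, the law of large numbers gives the claim.

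For $t\in[t_1,t_2]$, define
$$
g_i(t,e)=\rho_t(\varepsilon_i-e(x_i))-\rho_t(\varepsilon_i),\qquad G_U(t,e)=\frac1n\sum_{x_i\in U}g_i(t,e).
$$
The function $g_i$ is Lipschitz in $e(x_i)$, and $|g_i|\le K\min\{|e(x_i)|,1\}$. With $a=e(x_i)$,
$$
\mathbb Eg_i=\int_0^t\big[\mathbb P(\varepsilon_1^2\le z)-\mathbb P((\varepsilon_1-a)^2\le z)\big]\,dz\asymp\min\{a^2,1\}. \tag{11}
$$
Indeed, the integrand is even in $a$ and increasing in $|a|$. Its second derivative is bounded, and is positive at $a=0$.

Fix $\gamma\in(2/(2s+1),1)$.

**Lemma 5.** For every dyadic cube $Q$ with $n|Q|\ge\nu_0$, there is a variable $Z_Q\ge0$ determined by the noise in $Q$, with $\mathbb EZ_Q^p\le K_p$ for all $p\ge1$, such that
$$
\Big|\sum_{x_i\in Q}(g_i-\mathbb Eg_i)(t,e)\Big|\le Z_Q(u_Q^\gamma+u_Q^{3/2})
$$
for all $t\in[t_1,t_2]$ and $e\in H^k$. Here $u_Q^2=n\{D_Q(e)+|Q|^{2s}C_Q(e)\}$.

*Proof.* Let $M(u)$ be the supremum of the left side over $t$ and over $e$ with $u_Q\le u$. Put $r=u/\sqrt{n|Q|}$ and rescale $Q$ to the unit cube. The unit ball of $H^k$ has a sup-norm $z$-net of logarithmic size at most $Kz^{-1/s}$ (Birman and Solomjak, 1967).

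We claim that, for any noise values, the vectors $(g_i)_{x_i\in Q}$ have entries bounded by $Kr$. We also claim that they have a $zr$-net of logarithmic size at most $Kz^{-1/s}$ in the normalized Euclidean norm.

If $r^2\le1/5$, then (6) and (8) give $\|e\|_{H^k}\le Kr$. First cover the functions $e$ in sup norm. For fixed $e$, every $g_i$ is monotone in $t$ and bounded by $Kr$, so $O(z^{-2})$ values of $t$ suffice.

If $r^2>1/5$, write $e=p+e'$ with $p\in\mathcal P$ and $\|e'\|_{H^k}\le Kr$, and first cover $e'$. For fixed $e'$, the functions $\rho_t(\varepsilon-e'(x)-p(x))$ form a bounded VC-subgraph class of bounded dimension, as do the functions $\rho_t(\varepsilon)$. Their covering numbers are polynomial (van der Vaart and Wellner, 1996, Theorem 2.6.7). This proves both claims.

Since $s>1/2$, symmetrization and Dudley's entropy integral give $\mathbb EM(u)\le Ku$. The bounded differences inequality then gives $\|M(u)\|_{L^p}\le K_pu$. Take
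$$
Z_Q=K\sum_{j\in\mathbb Z}\frac{M(2^j)}{2^{j\gamma}+2^{3j/2}},
$$
and apply Minkowski's inequality. ∎

Fix a dyadic volume $v\ge\nu_0/n$. For a union $U$ of dyadic cubes of that volume, put
$$
S_U(e)=D_U(e)+v^{2s}C_U(e),\qquad Y_U=\sum_{Q\subset U,\ |Q|=v}(1+Z_Q^4).
$$
Young's inequality gives $Z(u^\gamma+u^{3/2})\le\eta u^2+K_\eta(1+Z^4)$ for every $\eta>0$. By (11) and Lemma 5, for $\lambda\ge v^{2s}$,
$$
G_U(t,e)+\lambda C_U(e)\ge cS_U(e)-KY_U/n,\qquad G_U(t,e)\le K\{S_U(e)+Y_U/n\}. \tag{12}
$$

The mean and variance of $Y_\Omega$ are $O(1/v)$. By Chebyshev's inequality, summed over dyadic volumes, with probability at least $1-\delta/3$ we have
$$
Y_\Omega\le K/v\quad\text{for all dyadic }v\in[\nu_0/n,1]. \tag{13}
$$
From now on we work on the event where (10), (13) and $\sum_i\varepsilon_i^2\le2n$ hold.

## B Detailed Proofs

Dividing the responses by $\sigma$ divides each minimizer by $\sigma$, with $\lambda$ unchanged. In B.1–B.3 we use this normalization. The noise then has variance one, and $C(f_*)\le A:=\sigma^{-2}$.

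### B.1 Proof of Theorem 1

Write $\hat f=\hat f_\lambda$ and $e=\hat f-f_*$. Choose a dyadic volume $v\le\lambda^{1/(2s)}<2^Jv$. We will take $\nu_1$ large and $c_0$ small. In Steps 1–3, assume $\lambda A\le c_0$.

Each replaced response changes a sum of values of $\rho_t$ by at most $t_2$. The outliers therefore contribute at most $Km/n\le K\lambda A$ to each use of (9) below.

**Step 1: A global bound.** Combine $L_\lambda(\hat f)\le L_\lambda(f_*)$ and $C(\hat f)\ge C(e)/2-A$ with (9), (10), (12) and (13). This gives
$$
S_\Omega(e)\le K\{\lambda A+1/(nv)\}. \tag{14}
$$
Our choice of constants ensures $S_\Omega(e)+m/n\le d_0$.

**Step 2: Regions of large error.** Fix a dyadic volume $\omega\ge v$. Call a dyadic cube $Q$ of volume $\omega$ bad if $S_Q(e)>\omega/5$, and good otherwise. Let $U_0$ be the union of the bad cubes. Obtain $U_{j+1}$ by adding all dyadic cubes of volume $\omega$ that touch $U_j$, and put $\Gamma_j=U_{j+1}\setminus U_j$.

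Take a smooth $\chi$ with values in $[0,1]$ that vanishes on $U_j$, equals one outside $U_{j+1}$, and has derivatives of order $l\le k$ bounded by $K\omega^{-l/J}$. Every cube $Q$ in $\Gamma_j$ is good. By Leibniz's rule, (6) and (8),
$$
C_Q(\chi e)\le K\{C_Q(e)+\omega^{-2s}D_Q(e)\}.
$$
Since $\omega\ge v$, this gives $S_{\Gamma_j}(\chi e)\le KS_{\Gamma_j}(e)$.

Compare $\hat f$ with $f'=f_*+\chi e$. As $D(\chi e)\le D(e)$, the threshold $t=t(y-f')$ lies in $[t_1,t_2]$. By (9),
$$
T_h(y-\hat f)-T_h(y-f')\ge G_{U_{j+1}}(t,e)-G_{\Gamma_j}(t,\chi e)-K\lambda A.
$$
Moreover,
$$
C(\hat f)-C(f')\ge\tfrac12C_{U_{j+1}}(e)-2C_{\Gamma_j}(\chi e)-3A.
$$
Put $a_j=S_{U_j}(e)$. Optimality of $\hat f$ and (12) yield
$$
a_{j+1}\le K\{a_{j+1}-a_j+\lambda A+Y_{U_{j+1}}/n\}.
$$
With $\theta=1-1/K<1$, this reads $a_j\le\theta a_{j+1}+\lambda A+Y_{U_{j+1}}/n$. The $a_j$ are bounded, so iteration gives
$$
a_0\le\sum_{j\ge0}\theta^j\{\lambda A+Y_{U_{j+1}}/n\}.
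$$

For a small constant $\eta>0$, let $X_\omega=\sum_{|Q|=\omega}(Y_Q/n-\eta\omega)_+$. Then
$$
Y_{U_j}/n\le\eta|U_j|+X_\omega,\qquad|U_j|\le(2j+1)^J|U_0|\le5(2j+1)^Ja_0.
$$
Choosing $\eta$ small enough to absorb the terms in $a_0$, we obtain
$$
a_0(\omega)\le K(\lambda A+X_\omega). \tag{15}
$$

Each $Y_Q$ is a sum of $\omega/v$ independent variables with bounded moments. For large $\nu_1$, its mean is at most $\eta n\omega/2$. For $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|Y_Q-\mathbb EY_Q|^p\le K_p(n\omega)^{p/2}$. Also,
$$
(Y_Q-\eta n\omega)_+\le\frac{|Y_Q-\mathbb EY_Q|^p}{(\eta n\omega/2)^{p-1}}.
$$
Taking $p=4s+2$ gives $\mathbb EX_\omega\le K(n\omega)^{-2s-1}$. By Markov's inequality, with probability at least $1-\delta/3$,
$$
\sum_{\omega\ge v}(\omega/v)^{2s}X_\omega\le K/(nv). \tag{16}
$$

**Step 3: Summing over scales.** The cube $\Omega$ is good. It is therefore covered by the good cubes of volume $v$ and the good parents of bad cubes.

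On a good cube, (8) gives $\int_Qe^2\le K(|Q|/v)^{2s}S_Q(e)$. A good parent $Q$ of a bad cube $Q'$ satisfies $S_Q(e)\le2^JS_{Q'}(e)$. Hence
$$
\|e\|_2^2\le KS_\Omega(e)+K\sum_{\omega\ge v}(\omega/v)^{2s}a_0(\omega).
$$

The scales with $X_\omega>\lambda A$ contribute at most $K/(nv)$, by (15) and (16). At any other scale with $a_0(\omega)>0$, we have $\omega/5<a_0(\omega)\le K\lambda A$. These scales contribute at most $KA(\lambda A)^{2s}$. Using (14) and multiplying by $\sigma^2$ proves (3).

**Step 4: The case $\lambda A>c_0$.** Comparison with $f_*$ gives $L_\lambda(\hat f)\le t_2/2+\lambda A\le K\lambda A$. Thus $C(e)\le KA$ and $T_h(y-\hat f)\le KA$. By Markov's inequality, $e(x_i)^2\le KA$ at $h/4$ or more uncorrupted points. Lemma 4 gives $\|e\|_\infty^2\le KA$, which proves (3) in this case. ∎

### B.2 Proof of Proposition 3

Now $y=\varepsilon+\psi/\sigma$, so $y_i=\varepsilon_i$ outside $B$. We identify $B$ with its $bn$ indices. Let $\phi_i$ be a fixed smooth bump rescaled to the $i$th cell, with $\phi_i(x_i)=1$. Then $C(\phi_i)=K_0n^{2s-1}$ for a constant $K_0$. The constant $b_0$ is chosen last.

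**Step 1: A preliminary bound.** For every $\lambda$,
$$
D(\hat f)+v^{2s}C(\hat f)\le K\{1/(nv)+b\}. \tag{17}
$$
If $nv\ge2^J\nu_0$, compare $\hat f$ with zero. Use (9), (12) and (13) at the largest dyadic volume not exceeding $v$. The indices in $B$ contribute at most $Kb$.

Otherwise, compare with $\sum_{i\notin B}\varepsilon_i\phi_i$. Its trimmed loss is zero, so $C(\hat f)\le Kn^{2s}$. Together with $D\le1$, this gives (17).

**Step 2: Spare observations.** For any retained set $I$,
$$
\#\{i\notin I\cup B:|y_i-\hat f(x_i)|\le K\}\ge cn. \tag{18}
$$
Call these indices spare. If $nv\ge\nu_2$ for a sufficiently large constant $\nu_2$, then (17) gives $D(\hat f-\psi/\sigma)\le d_0$, and (18) follows from (10). The case $nv<\nu_2$ is Lemma 6 below.

**Step 3: Proof of (i).** Put $u=\langle\hat f,\psi\rangle$. The function $\hat f-u\psi$ has variation $C(\hat f)-u^2$ and agrees with $\hat f$ outside $B$. Replace the indices in $I\cap B$ by equally many spare indices. The loss increases by at most $Kb$, so optimality gives $\lambda u^2\le Kb$. This proves (i) for $\lambda\ge n^{-2s}$.

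For $\lambda<n^{-2s}$, also add $(y_i-\hat f(x_i))\phi_i$ for each spare index used. The loss now does not increase. For $i\notin I$, optimality gives $\langle\hat f,\phi_i\rangle=0$, because $\phi_i$ vanishes at all retained points. The added functions and $\psi$ have disjoint supports. The new variation is therefore at most $C(\hat f)-u^2+Kbn^{2s}$, and so $u^2\le Kbn^{2s}$.

**Step 4: The gain from fitting noise.** Assume the conditions of (ii). Let $\omega$ be the smallest dyadic volume that is at least $\max\{v,\nu_0/n\}$. Then $\omega\asymp v$ and $\lambda\le\omega^{2s}$.

On each dyadic cube $Q$ of volume $\omega$, take a rescaled bump $0\le\phi_Q\le1$ equal to one on the concentric cube of half the side. Let $I_0$ index the $h$ smallest $|\varepsilon_i|$, and put
$$
\zeta_Q=\sum_{i\in I_0}\varepsilon_i\phi_Q(x_i).
$$

Conditionally on the $|\varepsilon_i|$, these are independent Rademacher sums. By (10), each has variance at most $Kn\omega$. Since $I_0$ contains every index with $\varepsilon_i^2<t_1$, their variances sum to at least $cn$, except with probability $e^{-cn}$.

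By Khintchine's inequality, $\sum_Q|\zeta_Q|$ then has conditional mean at least $c\sqrt{n/\omega}$. Its conditional variance is at most $Kn$. Hence
$$
\sum_Q|\zeta_Q|\ge c\sqrt{n/\omega}
$$
except with probability $K\omega+e^{-cn}$. These probabilities sum to $o(1)$ over the relevant dyadic volumes.

Take $f^\circ=a\sum_Q\operatorname{sign}(\zeta_Q)\phi_Q$, where $a$ is a small constant times $(n\omega)^{-1/2}$. Evaluating the loss on $I_0$ gives
$$
T_h(\varepsilon-f^\circ)+2\lambda C(f^\circ)\le T_h(\varepsilon)-\frac{ca}{\sqrt{n\omega}}+Ka^2\le T_h(\varepsilon)-\frac c{nv}.
$$
By (9) and (10),
$$
T_h(y-f^\circ)\le T_h(\varepsilon-f^\circ)+t_2b,\qquad T_h(y-\hat f)\ge T_h(\varepsilon)+G_\Omega(t(\varepsilon),\hat f)-t_2b.
$$
Since $L_\lambda(\hat f)\le L_\lambda(f^\circ)$ and $b\le b_0/(nv)$, we conclude that
$$
-G_\Omega(t(\varepsilon),\hat f)\ge c/(nv). \tag{19}
$$

**Step 5: Proof of (ii).** We first show that $D(\hat f)\ge c/(nv)$. Let $\theta>0$ be a small constant.

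Suppose that $\theta nv\ge2^J\nu_0$ and $D(\hat f)\le\theta^{2s}/(nv)$. Apply Lemma 5 at a dyadic volume in $(2^{-J}\theta v,\theta v]$. By (17), the average of $u_Q^2$ is at most $K\theta^{2s+1}$. Using $\mathbb Eg_i\ge0$, Hölder's inequality and (13), we get
$$
-G_\Omega(t(\varepsilon),\hat f)\le K\theta^{\gamma(s+1/2)-1}/(nv).
$$
The exponent is positive, so a sufficiently small $\theta$ contradicts (19).

Fix such a $\theta$. If instead $\theta nv<2^J\nu_0$, then $nv$ is bounded, and the claim follows from (19) and $|G_\Omega|\le KD(\hat f)^{1/2}$.

For small $b_0$, it follows that $n^{-1}\sum_{i\notin B}\hat f(x_i)^2\ge c/(nv)$. Apply (6) and Sobolev embedding on the cubes of volume $\tau/n$ centered at these grid points, where $0<\tau\le1$. This gives
$$
\frac c{nv}\le\frac K\tau\int_{\Omega\setminus B}\hat f^2+K\tau^{2s-1}n^{-2s}C(\hat f).
$$
By (17), $n^{-2s}C(\hat f)\le K/(nv)$. A small constant $\tau$ absorbs the last term. Restoring the factor $\sigma^2$ proves (ii). ∎

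### B.3 Spare observations near interpolation

**Lemma 6.** Fix $\nu_2$. If $b_0$ is small enough, then with probability tending to one, (18) holds for all $\lambda\le(\nu_2/n)^{2s}$, all minimizers and all retained sets.

*Proof.* Dilate the domain so that the grid has unit spacing, and write $\widetilde C$ for the variation in these coordinates. Distances are in the maximum norm. Up to a positive factor, the objective for a set $I$ is
$$
\mu\sum_{i\in I}(y_i-f(x_i))^2+\widetilde C(f),\qquad\mu=\frac1{2\lambda n^{2s}}\ge\mu_0:=\frac1{2\nu_2^{2s}}.
$$
With $\varepsilon$ in place of $y$, its minimum over $f$ is a quadratic form $P_\mu(I)=\varepsilon^\top M_{\mu,I}\varepsilon$. Interpolation by the $\phi_i$ shows that $M_{\mu,I}$ has eigenvalues in $[0,K_0]$. A retained set $I$ satisfies
$$
P_\mu(I\setminus B)\le P_\mu(I')\quad\text{whenever }|I'|=h,\ I'\cap B=\emptyset. \tag{20}
$$

*Diagonal entries.* For an integer $R\ge1$, let $\pi_R(\mu)$ be the analogous minimum on $[-R-\frac12,R+\frac12]^J$, retaining all lattice points, with response one at the origin and zero elsewhere. It is nondecreasing in $R$ and $\mu$, and converges as $R\to\infty$ to some $\pi_\infty(\mu)\le K_0$.

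We have $\pi_*:=\pi_k(\mu_0)>0$. Indeed, a $k$th finite difference along an axis annihilates $\mathcal P$ but not these responses, and (7) bounds that difference by the square root of the variation, up to a constant.

For $i\in I$, the entry $(M_{\mu,I})_{ii}$ is the minimum with response one at $i$ and zero elsewhere. It has three properties.

- It is at most $\pi_\infty(\mu)$, by restriction from a large cube.
- It is at least $\pi_R(\mu)$ if all lattice points within distance $R$ of $i$ belong to $I$. Call such an index interior.
- It is at most $K_0\ell^{J-2k}$ if all other points of $I$ are at distance at least $\ell$, by using a dilated bump.

*A good competitor.* As $2k>J$, we can fix an integer $\ell$ with $K_0\ell^{J-2k}\le\pi_*/2$. Reserve a slab away from $B$ that occupies a fraction $\alpha/3$ of the domain. Select a small fixed positive fraction of the $n$ points from a sublattice of spacing $\ell$ well inside the slab. Complete them to a set $I'$ of size $h$ using points outside both the slab and $B$. For a constant $c_1>0$,
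$$
\operatorname{tr}M_{\mu,I'}\le h\pi_\infty(\mu)-c_1n. \tag{21}
$$

*Reduction to finitely many $\mu$.* For $\mu'\ge\mu$,
$$
P_\mu(I)\le P_{\mu'}(I)\le\min\Big\{\frac{\mu'}\mu,\ \big(1+\sqrt{K_0/\mu}\big)^2\Big\}P_\mu(I).
$$
The second bound in the minimum comes from interpolating the residuals. Since $P_\mu(I)\le2K_0n$, a fixed finite set of values of $\mu$ approximates every $P_\mu(I)$ to within $c_1n/8$, uniformly in $I$.

*Sets with small boundary are not optimal.* Let $\mathcal I_\kappa$ consist of the sets of size at least $h-bn$ with at most $\kappa n$ non-interior indices. Choose $R$ large, and then $\kappa$ and $b_0$ small. For our finitely many $\mu$,
$$
\operatorname{tr}M_{\mu,I}\ge(h-bn-\kappa n)\pi_R(\mu)\ge h\pi_\infty(\mu)-c_1n/4\qquad(I\in\mathcal I_\kappa). \tag{22}
$$

A finite lattice set is determined by its boundary edges. A member of $\mathcal I_\kappa$ has at most $2J\kappa n$ of them, out of at most $2Jn$ possible edges. Thus $\log|\mathcal I_\kappa|\le Kn\kappa\log(1/\kappa)$.

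By the Hanson–Wright inequality, each $P_\mu(I)$ differs from its trace by more than $c_1n/8$ with probability at most $2e^{-cn}$, where $c$ does not depend on $\kappa$. Decrease $\kappa$ so that a union bound applies. Then (21) and (22) give $P_\mu(I)>P_\mu(I')$ for all $I\in\mathcal I_\kappa$ and all $\mu\ge\mu_0$.

By (20), for a retained set $I$, more than $\kappa n$ indices of $I\setminus B$ are non-interior. Only $o(n)$ of them are within distance $R$ of $B$ or of the boundary of the domain. At least $\kappa n/2$ therefore have an index outside $I\cup B$ within distance $R$.

*Bounding the neighboring residuals.* The optimal objective is at most $2K_0n$. Hence
$$
\widetilde C(\hat f)\le Kn,\qquad\sum_{i\in I\setminus B}\hat f(x_i)^2\le Kn.
$$
At least $\kappa n/4$ of the indices just found satisfy $|\hat f(x_i)|\le K$. Mark them.

Partition the domain into equal cubes whose side is of large constant order and exceeds $R$. Enlarge each to a cube inside the domain with three times the side, containing its neighbors. Remove the cubes whose number of marked points is less than $\kappa/16$ times their volume. This loses at most $\kappa n/16$ marked points. Also remove the cubes whose enlargement carries variation above a large constant. By Markov's inequality, this loses at most another $\kappa n/16$.

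Lemma 4 bounds $|\hat f|$ by a constant on every remaining enlargement. Each index is within distance $R$ of at most $(2R+1)^J$ marked points. Thus $|\hat f(x_j)|\le K$ at $cn$ or more indices $j\notin I\cup B$. Since $\sum_j\varepsilon_j^2\le2n$, at least half of them also have $|\varepsilon_j|\le K$. This proves (18). ∎

### B.4 Proof of Theorem 2

Return to the original scale, and put
$$
v_1=(\sigma^2/n)^{1/(2s+1)},\qquad v_2=(\sigma^{4s+2}/n)^{1/(4s^2+1)}.
$$
The first entry in (4) is $v_2^{2s}/\sigma^2$. Direct calculation gives
$$
(v_2^{2s}/\sigma^2)^{2s}=\frac{\sigma^2}{nv_2},\qquad\frac{v_2^{2s}}{\sigma^2}\le\frac1{nv_2}\iff v_2\le v_1\iff\sigma^2\le n^{1/2-s}. \tag{23}
$$

For a small constant $\beta\le b_0$, choose $B$ with $2^{-J}\beta V_n\le b\le\beta V_n$. This is possible because $nV_n\to\infty$. Take $f_*=\psi$ and apply Proposition 3.

If $v(\lambda)\ge v_2$, then $V_n\le v(\lambda)^{2s}/\sigma^2$, since also $v(\lambda)\ge1/n$. Part (i) gives $|\langle\hat f_\lambda,\psi\rangle|\le1/2$ for small $\beta$. By (5),
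$$
\|\hat f_\lambda-\psi\|_2^2\ge cb^{2s}\ge cV_n^{2s}.
$$

If $v(\lambda)<v_2$, then $v_2>1/n$ and $V_n=v_2^{2s}/\sigma^2$. By (23), the conditions of part (ii) hold. The error is therefore at least $c\sigma^2/(nv_2)=cV_n^{2s}$. ∎

### B.5 Proof of Corollary 1

Take $\delta=1/4$.

For (i), choose $\lambda=v_1^{2s}$. Here $n^{-1/2}\le v_1\le v_2$, so (23) bounds every term in (3) by $\lambda$. Conversely, for any estimator there is a target in $\mathcal F$ at which the squared error is at least $cv_1^{2s}$ with probability greater than $1/2$. This is the classical Fano bound, obtained from order $1/v_1$ disjoint bumps of height $cv_1^s$ (Tsybakov, 2009, Section 2.6).

For the upper bound in (ii), put
$$
u=\max\{V_n,m/n\},\qquad\lambda=\max\{(\nu_1/n)^{2s},\sigma^2u\}.
$$
Theorem 1 applies. By (23), $\sigma^2\le V_n^{2s-1}$, so $\lambda\le Ku^{2s}$. Since $\lambda\ge v_2^{2s}$, the variance term is at most $V_n^{2s}$. Finally, (4) gives $\min\{1,\lambda/\sigma^2\}\le Ku$.

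Theorem 2 supplies the lower bound $cV_n^{2s}$. For $m\ge1$, use the usual indistinguishability argument. Choose $B$ with at most $m$ grid points and $b\asymp m/n$. Replacing the responses in $B$ makes the data from the three targets $-\psi,0,\psi$ identical. An estimate is at distance less than $\|\psi\|_2/2$ from at most one of them. For some target, its squared error is therefore at least $c(m/n)^{2s}$ with probability at least $2/3$. ∎
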